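# Total Recall Has a Price: Sharp Sample Complexity of 1-D Total Variation Minimization under Multilevel Hadamard Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many Hadamard measurements Total Variation (TV) minimization needs to recover a 1-D signal of length $N$ with $K$ jumps. Moshtaghpour, Bioucas-Dias and Jacques conjectured that their sample-complexity bounds for the Haar prior carry over to TV. We disprove this in one dimension and find the correct order. We consider random sampling schemes that are uniform within each dyadic frequency level, with any allocation of samples among the levels. For $2\le K\le\sqrt N$, the number of measurements necessary and sufficient to recover an arbitrary fixed signal with $K$ jumps is of order
$$K\log^3N/(\log\log N)^2 .$$
It becomes $K\log^3N$ if a small constant stability margin is required. Haar $\ell_1$ minimization recovers the same signals from $O(K\log^2N\log\log N)$ measurements, so in this setting TV is the worse prior for piecewise constant signals in the worst case. We also prove a uniform, stable and robust TV guarantee with $O(K\log^3N\log^2(K\log N))$ measurements.

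*Keywords: Hadamard transform, total variation, variable density sampling, lower bounds, compressive sensing.*

## 1 Introduction

Compressed Sensing (CS) with binary patterns, as in single pixel imaging, asks to recover $x\in\mathbb R^N$ from
$$y=P_\Omega Hx+z .$$
Here $H$ is the orthonormal Hadamard matrix, $\Omega$ lists the observed rows, and $z$ is noise.

Moshtaghpour, Bioucas-Dias and Jacques [1] analyzed this problem for signals that are sparse in the Haar basis. They derived Variable Density Sampling (VDS) and Multilevel Density Sampling (MDS) schemes in the frameworks of [2] and [3]. In 1-D, their VDS bound is $M\gtrsim K\log(N)\log(\epsilon^{-1})$ measurements for sparsity $K$ and failure probability $\epsilon$ [1, Thm. 3]. Their closing discussion conjectures that the same schemes and bounds work for TV minimization, whose noiseless form is
$$\min_{u\in\mathbb R^N}\|\nabla u\|_1\quad\text{s.t.}\quad P_\Omega Hu=P_\Omega Hx. \tag{1}$$

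The conjecture is natural. A jump occupies one entry of the gradient but up to $\log_2N$ Haar coefficients. Moreover, with Fourier measurements, $O(K\log N)$ samples suffice for TV to recover a fixed signal with $K$ jumps [4].

Hadamard measurements behave differently, because a jump at a coarse dyadic point is invisible to all rows of finer scale. We show that the resulting errors compound from one scale to the next, and we determine the order of the number of samples that this costs.

### 1.1 Related Works

**TV minimization with other measurements:** Stable recovery of images was proved by Needell and Ward [5] through a link between TV and Haar coefficients that is not available in 1-D. Fourier sampling is treated in [2, 4, 6, 7]. In the 2-D Fourier setting, Krahmer and Ward also suspected that TV needs no more samples than the Haar prior [2, Sec. 3]. In 1-D, Gaussian sampling needs about $\sqrt{KN}$ measurements in the worst case [8], and far fewer for well-separated jumps [9].

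**Hadamard measurements:** Wavelet priors are covered in [1, 10, 11]. The closest work to ours is that of Adcock, Dexter and Xu [7]. They prove that $O(K\log^2K\log^2(N/K)\log^3N)$ Hadamard measurements suffice for TV recovery in dimension $d\ge2$. Their result does not cover $d=1$, where we know of no earlier guarantee or TV-specific lower bound. The lower bound of [12] concerns uniform recovery of sparse vectors and exhibits a sparse vector in the kernel. Ours concerns one fixed signal, which another decoder can recover from fewer samples.

| Sensing | Prior | Measurements | Source |
|---|---|---|---|
| Fourier | TV | $O(K\log N)$ | [4] |
| Hadamard | Haar | $O(K\log^2N\log\log N)$ | [1, 13], see Remark 2 |
| Hadamard, uniform within levels | TV | $\Theta(K\log^3N/(\log\log N)^2)$ | Cor. 1 |

*Table 1: Exact recovery of an arbitrary fixed 1-D signal with $K$ jumps, $2\le K\le\sqrt N$.*

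**Techniques:** Integrated Walsh functions go back to Fine [16], and Dirac combs are classical hard signals [4]. Our lower bound tilts a probability measure one scale at a time, in the spirit of Riesz products. Each tilt uses a duality argument like the one behind the quotient property [17]. The matching upper bound uses Gross's golfing scheme [15] and the inexact certificates of Candès and Plan [13].

### 1.2 Our Contributions

- We prove a lower bound for an explicit signal, valid for every allocation of random samples among the dyadic levels (Thm. 1). It disproves the 1-D case of the conjecture in [1].
- We prove a matching non-uniform guarantee for the VDS scheme of [1] (Thm. 2). For $2\le K\le\sqrt N$, the two results give the sharp trade-off between sample size and stability margin (Cor. 1).
- We give a uniform, stable and robust guarantee for the same scheme (Thm. 3).

### 1.3 Paper Organization

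Sec. 2 defines the sampling and recovery models and quotes two known estimates. Sec. 3 states the results, and Sec. 4 proves them.

### 1.4 Notations

Throughout, $N=2^r$. Signals are real and indexed by $0,\dots,N-1$. The gradient is defined on $\mathcal G=\{1/N,\dots,(N-1)/N\}$ by $(\nabla x)(i/N)=x_i-x_{i-1}$, and the points of its support are the *jumps* of $x$. For $g$ on $\mathcal G$ and $f$ on $[0,1]$, we put $\langle g,f\rangle=\sum_{t\in\mathcal G}g(t)f(t)$.

We write $\|\cdot\|$ for the Euclidean norm and $v_S$ for $v$ with its entries outside $S$ set to zero. The $\ell_1$ error of best $K$-term approximation is $\sigma_K(v)_1$. Logarithms without a base are natural, and $\lesssim,\gtrsim,\asymp$ hide absolute constants.

## 2 Compressed Sensing with a TV Prior

**Sampling schemes:** The *levels* of the Paley-ordered Hadamard matrix are $\mathcal W_j=\{2^j,\dots,2^{j+1}-1\}$ for $0\le j<r$. Row $0$ is constant and belongs to no level.

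A random set $\Omega$ is *level-uniform* if its law is invariant under every permutation that maps each level to itself. The sets $\Omega_j=\Omega\cap\mathcal W_j$ are then independent and uniformly distributed, given their sizes. This class contains uniform sampling and every MDS scheme on these levels. It also contains the VDS scheme of [1], which draws $n_1,\dots,n_M$ independently from
$$\eta(0)=\frac1{r+1},\qquad \eta(n)=\frac{2^{-j}}{r+1}\quad(n\in\mathcal W_j). \tag{2}$$
As in [1], noise is then measured by $\|z\|_\eta^2=M^{-1}\sum_i z_i^2/\eta(n_i)$.

**Recovery margin:** Let $S$ be the set of jumps of $x$. We say that $\Omega$ *recovers $x$ with margin* $\gamma\in[0,1)$ if every $u$ feasible for (1) satisfies
$$\|\nabla u\|_1\ge\|\nabla x\|_1+\gamma\|(\nabla u)_{S^c}\|_1. \tag{3}$$
Margin $0$ means only that $x$ is a minimizer. A positive margin means that near-minimizers have small spurious jumps. The stable null space property with constant $\rho<1$ gives margin $1-\rho$.

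**Two known estimates:** Only our upper bounds use the following results. The first does not require isotropy.

**Proposition 1** (special case of [14, Thm. 1.1]). *Let $X_1,\dots,X_M$ be i.i.d. random vectors of dimension at most $N$ with entries in $[-1,1]$. Let $s\ge2$, $\epsilon\in(0,1)$ and*
$$M\gtrsim s\big(\log^2(s)\log(eN)+\log(2/\epsilon)\big).$$
*With probability at least $1-\epsilon$, we have $M^{-1}\sum_i\langle g,X_i\rangle^2\ge1/2$ for all $g$ with $\mathbb E\langle g,X_1\rangle^2=1$ and $\|g\|_1\le\sqrt s$.*

**Proposition 2** (special case of [13, Lemma 2.1 and Thm. 2.7]). *Let $\sqrt m\,B$ consist of $m$ independent uniformly chosen rows of a $\pm1$ Hadamard matrix of order at most $N$. Fix a set $T$ of columns, an integer $k\ge0$ and $\beta\ge1$. If $m\gtrsim\beta\max(|T|r,kr^5)$, then with probability at least $1-5e^{-\beta}$,*
$$\tfrac12\|v\|^2\le\|Bv\|^2\le\tfrac32\|v\|^2$$
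*for all $v$ with at most $k$ nonzero entries outside $T$.*

## 3 The Compressive Sensing Hadamard-TV Problem

### 3.1 Hadamard and Faber-Schauder Bases

For binary expansions $n=\sum_{i\ge0}n^{(i)}2^i$ and $t=\sum_{i\ge1}t^{(i)}2^{-i}\in[0,1)$, the Walsh-Paley function is
$$w_n(t)=(-1)^{\sum_i n^{(i)}t^{(i+1)}},$$
and $H_{n,i}=N^{-1/2}w_n(i/N)$.

Let $\mathcal D_j$ be the family of closed dyadic subintervals of $[0,1]$ of length $2^{-j}$, called *cells* of level $j$. For $a<2^j$, the function $w_a$ takes a constant value $w_a(I)$ inside each $I\in\mathcal D_j$.

The *tent* $\Lambda_I$ equals $1$ at the midpoint $t_I$ of $I$, is affine on each half of $I$, and vanishes outside the interior of $I$. Let $\bar f(I)$ be the average of a function $f$ over the two endpoints of $I$. Every $f$ on $\mathcal G$, extended by $f(0)=f(1)=0$, has the Faber-Schauder expansion
$$f=\sum_{j<r}\sum_{I\in\mathcal D_j}\nu_j(I)\Lambda_I,\qquad \nu_j(I)=f(t_I)-\bar f(I). \tag{4}$$

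For $n=2^j+a\in\mathcal W_j$, we call $a$ the *offset* of $n$ and define
$$\varphi_n(t)=2^{j+1}\int_0^tw_n=\sum_{I\in\mathcal D_j}w_a(I)\Lambda_I(t).$$
This function vanishes at the endpoints of the cells of level $j$ and is affine on the cells of level $j+1$. The first part of the next lemma is the block structure of [1, Prop. 1], written in terms of gradients.

**Lemma 1.** *Let $g=\nabla h$ and $d_j=(\langle g,\Lambda_I\rangle)_{I\in\mathcal D_j}$. For $n=2^j+a\in\mathcal W_j$,*
$$\langle g,\varphi_n\rangle=\sum_{I\in\mathcal D_j}w_a(I)d_j(I)=-2^{j+1}N^{-1/2}(Hh)_n. \tag{5}$$
*Moreover,*
$$\|g\|\le\sqrt2\sum_{j<r}\|d_j\|. \tag{6}$$

*Proof.* See Sec. 4.1.

### 3.2 Main Results

The lower bound rests on the following proposition. It says that a combination of too few random $\varphi_n$ cannot rise sharply from zero while staying nonnegative and bounded.

**Proposition 3.** *There are absolute constants $C_*,L_*$ with the following property. Let $L\ge L_*$ and $L^{3/2}\le\mu\le L^2$. For $0\le j<L$, let $\Omega_j\subset\mathcal W_j$ be independent uniform subsets of fixed sizes $m_j$, with $\sum_jm_j\le\mu L$. Then the following holds with probability at least $1-\frac12L^{-1/2}$.*

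*Suppose that $F$ is an affine function plus a linear combination of the $\varphi_n$, $n\in\bigcup_j\Omega_j$, and that for some $\gamma\in[0,1/2]$,*
$$F(0)=0,\qquad F(2^{-L})=2,\qquad \gamma\le F\le2\ \text{ on }[2^{-L},1]. \tag{7}$$
*Then $L/\sqrt\mu\le C_*\log\min(L,1/\gamma)$.*

*Proof.* See Sec. 4.2.

For a power of two $K\ge2$, let $x^K$ be the comb that equals $1$ at the indices $pN/K$ with $p$ odd, and $0$ elsewhere. It has $K$ jumps if $K\le N/2$.

**Theorem 1 (Lower bound for Hadamard-TV systems).** *There are absolute constants $c,L_0>0$ with the following property. Let $K\ge2$ be a power of two, $L=\log_2(N/K)\ge L_0$ and $\gamma\in[0,1/2]$. If $\Omega$ is level-uniform and*
$$|\Omega|\le\frac{c\,KL^3}{\log^2\min(L,1/\gamma)}$$
*almost surely, then $\Omega$ recovers $x^K$ with margin $\gamma$ with probability at most $L^{-1/2}$.*

*Proof.* See Sec. 4.3.

For $\gamma=0$, the conclusion is that $x^K$ is usually not even a minimizer of (1).

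**Theorem 2 (Non-uniform guarantee for Hadamard-TV systems).** *There are absolute constants $C,r_0$ with the following property. Let $r\ge r_0$ and $\gamma\in[0,1/16]$, and fix $x$ with at most $K\ge1$ jumps. Draw*
$$M\ge\frac{C\,Kr^3}{\log^2\min(r,1/\gamma)}$$
*indices from (2). With probability at least $1-17r^{-1/4}$, the signal $x$ is the unique solution of (1) and is recovered with margin $\gamma$.*

*Proof.* See Sec. 4.4.

Rounding $K$ down to a power of two in Thm. 1 gives the sharp order.

**Corollary 1.** *Let $N$ be large, $2\le K\le\sqrt N$ and $\gamma\in[0,1/16]$. Let $M^*$ be the least $M$ for which some level-uniform scheme with at most $M$ rows recovers each fixed signal with at most $K$ jumps, with margin $\gamma$ and probability at least $1/2$. Then*
$$M^*\asymp\frac{K\log^3N}{\log^2\min(\log N,1/\gamma)} .$$

In particular, the density (2) is order-optimal among level-uniform schemes. A somewhat larger sample from it works for all signals at once.

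**Theorem 3 (Uniform guarantee for Hadamard-TV systems).** *Let $K\ge1$ and $\epsilon\in(0,1)$. Draw*
$$M\gtrsim Kr^2\big(r\log^2(2Kr)+\log(2/\epsilon)\big)$$
*indices from (2). The following holds with probability at least $1-\epsilon$. For all $x$ and all $y=P_\Omega Hx+z$ with $\|z\|_\eta\le\varepsilon$, every minimizer $\hat x$ of $\|\nabla u\|_1$ subject to $\|P_\Omega Hu-y\|_\eta\le\varepsilon$ satisfies*
$$\|\nabla(x-\hat x)\|\le\frac{\sigma_K(\nabla x)_1}{\sqrt K}+16\sqrt r\,\varepsilon .$$
*Moreover, every $x$ with at most $K$ jumps is the unique solution of (1) and is recovered with margin $2/3$.*

*Proof.* See Sec. 4.5.

**Remark 1 (The conjecture of [1]).** Fix $\epsilon$ and take $K\asymp\log N$. By Thm. 1, $O(K\log N)$ measurements do not recover $x^K$. The conjecture also fails if its sparsity parameter counts Haar coefficients rather than jumps, since $x^K$ has only $O(K\log N)$ nonzero ones. Even $O(K\log^3K\log^2N)$ measurements, the count obtained by keeping all logarithmic factors of [2, Thm. 5.2], are too few.

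**Remark 2 (The Haar prior needs fewer samples).** The Haar coefficients of $x$ at level $j$ are a multiple of the vector $d_j$ associated with $\nabla x$. This vector is $K$-sparse if $x$ has $K$ jumps. By (5), Haar $\ell_1$ minimization splits into one problem per level.

By [13, Thm. 1.1], $O(Kr\log r)$ draws in level $j$ solve that problem with probability at least $1-5\cdot2^{-j}-r^{-2}$. That many draws also exhaust all levels with $2^j\le r$, with probability $1-O(1/r)$. Hence $O(Kr^2\log r)$ draws from (2) recover $x$ with probability $1-O(1/r)$.

**Remark 3 (Other densities).** Thm. 1 extends, with $c/6$ and $2L^{-1/2}$ in place of $c$ and $L^{-1/2}$, to $M$ independent draws from any non-increasing probability mass function $\eta'$.

Indeed, raising $\eta'$ to $\eta'(2^j)$ on each $\mathcal W_j$ gives total mass at most $3$. By rejection sampling, the $M$ draws can be coupled inside $6M$ level-uniform draws, except with probability $e^{-M/4}$. Removing rows cannot improve the margin, and we may take $M$ as large as the bound allows.

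**Remark 4 (A shift by one pixel).** For $K=2$, the hard signal is a single spike at index $N/2$. The spike at index $N/2+1$ needs only row $0$ and $O(\log N)$ random rows from each of the two finest levels.

To see this, let $I_i=[\frac12,\frac12+2^i/N]$ for $i=1,2$. Let $E_i$ be the average of $w_a(I_i)\varphi_n$ over the draws in level $r-i$. By Hoeffding's inequality, with high probability $E_i$ equals $\Lambda_{I_i}$ plus other tents of that level with coefficients of modulus at most $1/8$.

Then $\frac32E_1-E_2$ matches the signs of the two jumps and has modulus at most $11/16$ elsewhere on $\mathcal G$, so it is a dual certificate. Uniqueness follows because $E_1$ and $E_2$ are linearly independent on the two jumps.

## 4 Proofs

In Secs. 4.2–4.4, $L$ and $r$ are assumed larger than suitable absolute constants.

### 4.1 Proof of Lemma 1

Since $\varphi_n(0)=\varphi_n(1)=0$, summation by parts gives
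$$\langle g,\varphi_n\rangle=-\sum_ih_i\Big(\varphi_n\big(\tfrac{i+1}N\big)-\varphi_n\big(\tfrac iN\big)\Big)=-\frac{2^{j+1}}N\sum_ih_iw_n(i/N),$$
which proves (5).

Now apply (4) to $f=g$. The midpoints and the endpoints of the cells of level $j$ form disjoint sets, so $\|\nu_j\|\le\sqrt2\|g\|$. Therefore
$$\|g\|^2=\sum_j\langle\nu_j,d_j\rangle\le\sqrt2\|g\|\sum_j\|d_j\|.\qquad∎$$

### 4.2 Proof of Prop. 3

Put $\Omega=\bigcup_j\Omega_j$ and $\ell=\lceil30\log_2L\rceil$. Note that $m_j\le L^3$. For $n=2^j+a\in\mathcal W_j$, the mean of $\varphi_n$ over $[0,2^{-k}]$ is
$$\alpha_k(n)=\begin{cases}2^{j-k},&j<k,\\ \frac12\mathbf 1\{a<2^k\},&j\ge k.\end{cases} \tag{8}$$
We first show that one probability measure can perturb these means at all sufficiently fine levels simultaneously.

**Lemma 2.** *Fix $0\le k\le L-\ell$ and a deterministic real sequence $(\psi(n))_n$. Outside an event of probability $6L^{-3}$, the following holds. If $\|\psi_{\Omega_j}\|\le1/20$ for all $j$, then there is a probability measure $\rho$ on $[0,2^{-k}]$ with barycenter $2^{-k-1}$ such that*
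$$\int\varphi_n\,d\rho=\alpha_k(n)-\psi(n)\mathbf 1\{n\ge2^{k+\ell}\}\qquad(n\in\Omega).$$

*Proof.* We construct a martingale $X_{k+\ell},\dots,X_L$ in which $X_j$ lies at relative position $1/3$ or $2/3$ in a cell of level $j$. Let $X_{k+\ell}$ be uniform among all such points in $[0,2^{-k}]$.

Suppose that $X_j\in I\in\mathcal D_j$, and let $\theta_j(I)\in[-\frac12,\frac12]$ be a control chosen below. With probability $\frac12+\theta_j(I)$, set $X_{j+1}=X_j$. Otherwise move to relative position $1/6$ or $5/6$ in $I$, choosing the nearer point with probability $3/4$.

This step stays in $I$, preserves the conditional mean, and ends at a trisection point of a half of $I$. Let $\rho$ be the law of $X_L$. If a function is affine on the cells of level $j$, its $\rho$-integral equals its expectation at $X_j$. This proves the claims about the barycenter and about $n<2^{k+\ell}$.

Let $\pi_j(I)=\mathbb P(X_j\in I)$, so that $\pi_j(I)\le2^{-\ell}$, and put $\hat\pi_j(b)=\sum_I\pi_j(I)w_b(I)$. The value $\Lambda_I(X_{j+1})$ is $2/3$ if the point stays and $1/3$ if it moves. For $n=2^j+a\in\mathcal W_j$ with $j\ge k+\ell$, we therefore have
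$$\int\varphi_n\,d\rho=\tfrac12\hat\pi_j(a)+\tfrac13\sum_{I\in\mathcal D_j}\pi_j(I)w_a(I)\theta_j(I). \tag{9}$$
Choose $\theta_j$ by a fixed rule so that (9) equals $-\psi(n)$ for all $n\in\Omega_j$. If this is impossible, put $\theta_j=0$. Then $\pi_j$ depends only on the $\Omega_i$ with $i<j$, and so is independent of $\Omega_j$.

By Parseval's identity,
$$2^{-j}\sum_{b<2^j}\hat\pi_j(b)^2=\sum_I\pi_j(I)^2\le L^{-30}.$$
List $\Omega_j$ in random order. The bitwise sum modulo $2$ of the offsets in one, two or four given positions takes each value with probability at most $1/(2^j-3)\le2^{1-j}$. There are at most $3L^{12}$ choices of positions in each level. By Markov's inequality and a union bound,
$$|\hat\pi_j(b)|\le L^{-7}\quad\text{for all these sums }b\text{ and all }j\ge k+\ell, \tag{10}$$
except with probability $L\cdot3L^{12}\cdot2L^{-16}=6L^{-3}$.

Assume (10). For a unit vector $v\in\mathbb R^{\Omega_j}$, put $W=\sum_{n\in\Omega_j}v_nw_{n-2^j}$. Expanding the powers of $W$ and using $\|v\|_1^2\le L^3$ gives
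$$\mathbb E_{\pi_j}W^2\ge1-L^{-4},\qquad \mathbb E_{\pi_j}W^4\le3+L^{-1}.$$
Hölder's inequality yields
$$\mathbb E_{\pi_j}|W|\ge(\mathbb E_{\pi_j}W^2)^{3/2}(\mathbb E_{\pi_j}W^4)^{-1/2}\ge\tfrac12 .$$

As $\theta_j$ varies, the last term of (9) ranges over a compact convex subset of $\mathbb R^{\Omega_j}$. Its support function at $v$ is $\mathbb E_{\pi_j}|W|/6\ge1/12$, so it contains the centered ball of radius $1/12$. The vector we need, $(-\psi(n)-\frac12\hat\pi_j(a))_{n\in\Omega_j}$, has norm at most $1/20+L^{-5}<1/12$. Hence the required $\theta_j$ exists.

Finally, $\alpha_k(n)=0$ for these $n$. Otherwise $a<2^k$ by (8), so $\hat\pi_j(a)=1$, contradicting (10). ∎

**Step 1: lightly sampled scales.** Let
$$\mathcal E=\Big\{0\le k<L:\ \sum_jm_j2^{-|j-k|/2}\le20\mu\Big\}.$$
Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$, we have $|\mathcal E|\ge0.7L$.

For $k\in\mathcal E$ and $j\ge k$, the number of offsets below $2^k$ in $\Omega_j$ is hypergeometric. Its mean and variance are at most $20\mu2^{-(j-k)/2}$. By Chebyshev's inequality, it exceeds $40\mu2^{-(j-k)/8}$ with probability at most $2^{-(j-k)/4}/(20\mu)$.

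These probabilities sum to at most $L/(3\mu)\le\frac13L^{-1/2}$. Outside this event, (8) gives
$$\|(\alpha_k)_{\Omega_j}\|^2\le20\mu\,2^{-|j-k|/8}\qquad(k\in\mathcal E,\ 0\le j<L).$$
For $j<k$, this bound is deterministic and follows from $m_j\le20\mu2^{(k-j)/2}$. Consequently $\sum_{k\in\mathcal E}\|(\alpha_k)_{\Omega_j}\|\le210\sqrt\mu$.

Put $\lambda=1/(5000\sqrt\mu)$. Define deterministic weights by $\lambda_k=\lambda$ for $k\in\mathcal E$, $\lambda_L=L^{-2}$, and $\lambda_k=0$ otherwise. For every $j$,
$$\sum_{k=0}^L\lambda_k\|(\alpha_k)_{\Omega_j}\|\le0.042+L^{-1/2}\le\tfrac1{20}.$$

We may therefore apply Lemma 2 for every $k\le L-2\ell$, with $\psi=\sum_{i\ge k+2\ell}\lambda_i\alpha_i$. Call the resulting measures $\rho_k$. The total failure probability is at most $\frac13L^{-1/2}+6L^{-2}\le\frac12L^{-1/2}$, and the event does not depend on $F$.

**Step 2: a growth inequality.** Let $F$ satisfy (7). It is affine on $[0,2^{-L}]$, so $F\ge0$ on $[0,1]$. Let $A_k$ be its mean over $[0,2^{-k}]$, and put
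$$R_k=\sum_{i=k}^L\lambda_iA_i .$$
Then $\gamma\le A_k\le2$, $A_L=1$ and $R_k\ge L^{-2}$.

Fix $k\le L-2\ell$. Write $F=F_0+F_1$, where $F_1$ collects the terms with $n\ge2^{k+\ell}$. The function $F_1$ vanishes at $0$ and at $2^{-k-\ell}$, and $F_0$ is affine between these points. Thus $F_0(t)\le2^{k+\ell+1}t$ there. For $i\ge k+2\ell$, the mean of $F_1$ over $[0,2^{-i}]$ is therefore at least $A_i-2^{-\ell}$. By Lemma 2,
$$0\le\int F\,d\rho_k=A_k-\sum_{i\ge k+2\ell}\lambda_i\,2^i\!\int_0^{2^{-i}}\!F_1\le A_k-R_{k+2\ell}+L2^{-\ell}.$$
Since $L2^{-\ell}\le\frac12L^{-2}$, we obtain
$$A_k\ge\tfrac12R_{k+2\ell}\qquad(0\le k\le L-2\ell). \tag{11}$$

**Step 3: iteration.** List $\mathcal E$ in decreasing order and cut it into groups of size $2\ell+\lceil2/\lambda\rceil\le3/\lambda$. Let $P$ be the number of complete groups, and let $k_p$ be the smallest element of the $p$-th group. Put $D=\min(L,1/\gamma)\ge2$.

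Suppose that $P\ge2$. The first group gives $R_{k_1}\ge L^{-2}+2\gamma\ge D^{-2}$. For $p<P$, the smallest $\lceil2/\lambda\rceil$ elements $k$ of group $p+1$ satisfy $k+2\ell\le k_p$. For each of them, (11) gives $2\ge A_k\ge R_{k_p}/2$. Hence
$$R_{k_p}\le4,\qquad R_{k_{p+1}}\ge2R_{k_p}.$$

It follows that $2^{P-2}D^{-2}\le4$, that is, $P\le4+2\log_2D$. This also holds if $P<2$. We conclude that
$$0.7L\lambda/3\le P+1\le7\log_2D,$$
which is the claimed bound on $L/\sqrt\mu$. ∎

### 4.3 Proof of Thm. 1

Suppose that $\Omega$ recovers $x=x^K$ with margin $\gamma$. By (3) and (5), the vector $\nabla x$ minimizes $\|g_S\|_1+(1-\gamma)\|g_{S^c}\|_1$ over the affine space
$$\{g:\ \langle g-\nabla x,\varphi_n\rangle=0\ \text{ for all }n\in\Omega\setminus\{0\}\}.$$
Row $0$ imposes no condition on $g$, because it can be matched by adding a constant to the signal.

Some subgradient at $\nabla x$ is orthogonal to the directions of this space. Hence there is $f\in\operatorname{span}\{\varphi_n:n\in\Omega\setminus\{0\}\}$ such that
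$$f(p/K)=1,\quad f(p/K+1/N)=-1\quad(p\text{ odd}),\qquad |f|\le1-\gamma\ \text{ on }\mathcal G\setminus S.$$
Since $f$ is affine between grid points and $f(1)=0$, the function
$$F(t)=1-\frac2K\sum_{p\text{ odd},\ p<K}f\Big(\frac{p+t}K\Big),\qquad t\in[0,1],$$
satisfies (7).

We now identify the frequencies of $F$. Write $n=n_0+bK/2+Kn'$ with $0\le n_0<K/2$ and $b\in\{0,1\}$. If $n'=0$, then $\varphi_n((p+t)/K)$ is affine in $t$. If $n'\ge1$ and $p$ is odd, then
$$\varphi_n\Big(\frac{p+t}K\Big)=(-1)^bw_{n_0}(p/K)\,\varphi_{n'}(t).$$
The average of $w_{n_0}(p/K)$ over odd $p$ vanishes unless $n_0=0$. So $F$ is an affine function plus a combination of the $\varphi_{n'}$ with $n'$ in
$$\Omega'=\{1\le n'<2^L:\ Kn'\in\Omega\ \text{ or }\ Kn'+K/2\in\Omega\}.$$
The set $\Omega'$ is level-uniform, since each level-preserving permutation of $n'$ induces one of $n$.

Put $D=\min(L,1/\gamma)$ and $\mu=4cL^2/\log^2D$, where $c<\min(1/16,1/(4C_*^2))$. For $L\ge L_0$, we have $L^{3/2}\le\mu\le L^2$. The hypothesis reads $|\Omega|\le K\mu L/4$.

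Let $Y$ count the $n\in\Omega$ with $n\ge K$ and $n_0=0$, so that $|\Omega'|\le Y$. Given the sizes $|\Omega_j|$, the variable $Y$ is a sum of independent hypergeometric variables. Its mean and variance are at most $2|\Omega|/K\le\mu L/2$. Hence
$$\mathbb P(|\Omega'|>\mu L)\le\frac2{\mu L}\le\tfrac12L^{-1/2}.$$

Now condition on the level sizes of $\Omega'$, with total at most $\mu L$. We have
$$L/\sqrt\mu=\frac{\log D}{2\sqrt c}>C_*\log D.$$
By Prop. 3, a function $F$ as above exists with conditional probability at most $\frac12L^{-1/2}$. Adding the two probabilities proves the theorem. ∎

### 4.4 Proof of Thm. 2

We may replace $\gamma$ by $\max(\gamma,r^{-1/4})$, at the cost of a factor $16$ in $C$. Set
$$\ell=\Big\lceil\frac r{\log(1/(4\gamma))}\Big\rceil,\qquad \kappa_j=e^{-j/\ell},\qquad m=C_0K\ell^2,$$
where $C_0$ is a large absolute integer. Then
$$\frac{4r}{\log r}\le\ell\le\frac{3r}{\log(1/\gamma)},\qquad \kappa_r\ge4\gamma,\qquad \ell\kappa_r^2\ge1.$$

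For $C$ large, $M\ge32(r+1)m$. By Chernoff's bound, row $0$ and every level receive at least $16m$ draws, except with probability $(r+1)e^{-4m}$. Condition on the levels of all draws, and assume that this event holds.

In each level $j$, form $16$ independent batches of $m$ draws. For batch $i$, let $B_{j,i}$ have the rows $m^{-1/2}(w_a(I))_{I\in\mathcal D_j}$, where $a$ runs through the offsets drawn. If $P_\Omega Hh=0$ and $g=\nabla h$, then (5) gives
$$B_{j,i}d_j=0\qquad\text{for all }j,i. \tag{12}$$

Let $S$ be the set of jumps of $x$, with signs $\chi$. The case $S=\emptyset$ is immediate, so assume $S\ne\emptyset$. Let $T_j\subset\mathcal D_j$ be the set of cells that meet $S$, so that $|T_j|\le2K$. We call the other cells of levels $j<r$ *free*. Each level contains at most $4K$ maximal free cells, since their parents meet $S$.

**Step 1: a crude bound on the kernel.** Apply Prop. 2 to each $B_{j,1}$, with $T=T_j$, $k=\lfloor K/r^4\rfloor$ and $\beta=2\log r$. Its hypothesis holds because $m/(Kr\log r)\to\infty$. The total failure probability is at most $5/r$.

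Let $B_{j,1}d=0$. If $k=0$, the columns having unit norm gives $\|d_T\|\le\sqrt2\|d_{T^c}\|_1$. If $k\ge1$, cut $T^c$ into sets $U_1,U_2,\dots$ of size $k$, in order of decreasing $|d|$. Then
$$\|d_{T\cup U_1}\|\le\sqrt3\sum_{p\ge2}\|d_{U_p}\|,\qquad \sum_{p\ge2}\|d_{U_p}\|\le\|d_{T^c}\|_1/\sqrt k .$$
In both cases $\|d\|\le3\|d_{T^c}\|_1/\sqrt{\max(k,1)}$.

The tents of the free cells of one level have disjoint interiors and vanish on $S$. Hence $\|(d_j)_{T_j^c}\|_1\le\|g_{S^c}\|_1$, and every $h$ in the kernel satisfies
$$\|d_j\|\le5r^2K^{-1/2}\|g_{S^c}\|_1. \tag{13}$$

**Step 2: an ideal certificate.** Put $f(0)=f(1)=0$. Proceeding from coarse to fine levels, define for $I\in\mathcal D_j$
$$f(t_I)=\begin{cases}\chi(t_I),&t_I\in S,\\(1-\kappa_j)\bar f(I),&t_I\notin S,\ I\in T_j,\\ \bar f(I),&I\notin T_j.\end{cases}$$
Then $|f|\le1$, and $f=\chi$ on $S$. The coefficient vector $\nu_j$ in (4) is supported on $T_j$. If $K_j$ jumps are midpoints of cells of level $j$, then $\sum_jK_j\le K$ and
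$$\|\nu_j\|^2\le4K_j+2K\kappa_j^2\le6K. \tag{14}$$

Let $J$ be a maximal free cell of level $k$. The function $f$ is affine on $J$. Each endpoint of $J$ lies outside $S$, and it is either $0$, $1$, or the midpoint of a cell in some $T_j$ with $j<k$. Therefore
$$|f|\le1-\kappa_k\quad\text{on }J. \tag{15}$$
A point of $\mathcal G\setminus S$ that is interior to no free cell is the midpoint of a cell meeting $S$. At such a point, $|f|\le1-\kappa_r$.

**Step 3: golfing.** Put $e_{j,0}=\nu_j$. For $i=1,\dots,16$, define
$$v_{j,i}=B_{j,i}^\top B_{j,i}e_{j,i-1},\qquad e_{j,i}=e_{j,i-1}-(v_{j,i})_{T_j},\qquad \xi_{j,i}=(v_{j,i})_{T_j^c}.$$
By (12), every $h$ in the kernel satisfies
$$\Big\langle\nu_j-e_{j,16}+\sum_{i=1}^{16}\xi_{j,i},\ d_j\Big\rangle=0. \tag{16}$$

Condition on the rounds before $i$, and write $e=e_{j,i-1}$. Each $v_{j,i}(I)$ is an average of $m$ independent variables with mean $e(I)$, second moment $\|e\|^2$ and modulus at most $\sqrt{2K}\|e\|$. Hence
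$$\mathbb E\|e_{j,i}\|^2\le(2K/m)\|e\|^2\le r^{-7/4}\|e\|^2.$$
By Markov's inequality, except with probability $r^{-1/4}$ in each round,
$$\|e_{j,i}\|\le r^{-1/4}\|e_{j,i-1}\|\qquad\text{for all }j. \tag{17}$$

**Step 4: errors on the free cells.** Fix a round $i$. Condition on the earlier rounds and assume that they satisfy (17), so that $\|e_{j,i-1}\|\le\|\nu_j\|$.

For a maximal free cell $J$ of level $k$ and an integer $b\ge0$, the *block* $(J,b)$ consists of the cells $I\subset J$ whose level $j$ satisfies
$$k+b\ell\le j<\min(r,k+(b+1)\ell).$$
The nonempty blocks partition the free cells. For such a block, put $\kappa=\kappa_{k+b\ell}$ and
$$\Xi=\sum_{I\text{ in the block}}\xi_{j,i}(I)\Lambda_I,$$
where $j$ is the level of $I$.

At a fixed point $t$, at most one cell of each level contributes to $\Xi(t)$. So $\Xi(t)$ is a sum of independent centered variables. By (14), their total variance is at most
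$$\frac{4K+2K\ell\kappa^2}m\le\frac{6\kappa^2}{C_0\ell},$$
and each has modulus at most $4K/m\le4\kappa/(C_0\ell)$. With $\tau=(b+1)/100$, Bernstein's inequality gives
$$\mathbb P(|\Xi(t)|>\tau\kappa)\le2\exp\Big(-\frac{C_0\ell\tau^2}{12+8\tau/3}\Big)\le16^{-(b+1)\ell},$$
provided that $C_0$ is large enough.

Call the block *bad* if $\max|\Xi|>\tau\kappa$. The block has fewer than $2^{(b+1)\ell}$ cells. Also, $\Xi$ vanishes at the endpoints of $J$ and has fewer than $2^{(b+1)\ell}$ breakpoints inside $J$. A block is therefore bad with probability at most $8^{-(b+1)\ell}$.

The expected number of cells in bad blocks is thus at most
$$4Kr\sum_{b\ge0}4^{-(b+1)\ell}\le8Kr4^{-\ell}.$$
Except with probability $8r^94^{-\ell}$, there are at most $Kr^{-8}$ such cells.

Bernstein's inequality also gives $|\xi_{j,i}(I)|\le1$ for all free cells, except with probability $2Ne^{-m/(15K)}$. Both exceptional probabilities are $O(1/r)$, because $\ell\ge4r/\log r$. Over all steps and rounds, the failure probability is at most $16r^{-1/4}+O(1/r)\le17r^{-1/4}$.

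**Step 5: conclusion.** Let $\tilde f$ be $f$ plus the functions $\Xi$ of all blocks that are not bad, over all $16$ rounds. These additions vanish outside the interiors of the free cells. On a maximal free cell of level $k$, their total modulus is at most
$$16\sum_{b\ge0}\frac{b+1}{100}e^{-b}\kappa_k\le\frac{\kappa_k}2 .$$
By Step 2, we have $\tilde f=\chi$ on $S$ and $|\tilde f|\le1-\kappa_r/2\le1-2\gamma$ on $\mathcal G\setminus S$.

Let $\zeta_j$ be the sum of $-e_{j,16}$ and the parts of the $\xi_{j,i}$ that lie in bad blocks. By (14), (17) and Step 4,
$$\|\zeta_j\|\le(\sqrt6+16)r^{-4}\sqrt K\le19r^{-4}\sqrt K.$$

Summing (16) over $j$ gives $\langle g,\tilde f\rangle=-\sum_j\langle\zeta_j,d_j\rangle$. Together with (13), this yields
$$|\langle g_S,\chi\rangle|\le(1-2\gamma+95/r)\|g_{S^c}\|_1\le(1-\gamma)\|g_{S^c}\|_1 .$$
Since
$$\|\nabla(x+h)\|_1\ge\|\nabla x\|_1+\langle g_S,\chi\rangle+\|g_{S^c}\|_1,$$
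we obtain (3).

If $x+h$ is a minimizer, then $g_{S^c}=0$ because $\gamma>0$. Then (13) and (6) give $g=0$. Since row $0$ is observed, $h=0$. ∎

### 4.5 Proof of Thm. 3

Put $\varphi_0=0$, and let $X_i$ be the restriction of $\varphi_{n_i}$ to $\mathcal G$. For $g=\nabla h$, Parseval's identity and (5) give
$$Q(g)^2:=\mathbb E\langle g,X_1\rangle^2=\frac1{r+1}\sum_j\|d_j\|^2.$$
By (6) and the Cauchy-Schwarz inequality, $\|g\|\le2rQ(g)$. By (2), (5) and $2^{j+1}\le N$,
$$\frac1M\sum_i\langle g,X_i\rangle^2\le\frac2{r+1}\|P_\Omega Hh\|_\eta^2 .$$

Apply Prop. 1 with $s=64Kr^2$ and failure probability $\epsilon/2$. Row $0$ is missed with probability at most $e^{-M/(r+1)}\le\epsilon/2$. On the remaining event, homogeneity shows that every $g$ satisfies
$$Q(g)\le\|g\|_1/\sqrt s\qquad\text{or}\qquad Q(g)^2\le\frac2M\sum_i\langle g,X_i\rangle^2.$$
In either case,
$$\|g\|\le\frac{\|g\|_1}{4\sqrt K}+4\sqrt r\,\|P_\Omega Hh\|_\eta. \tag{18}$$

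For $h=\hat x-x$, feasibility gives $\|P_\Omega Hh\|_\eta\le2\varepsilon$. Minimality gives the usual cone inequality $\|g\|_1\le2\sqrt K\|g\|+2\sigma_K(\nabla x)_1$. Substituting both into (18) proves the error bound.

For $h$ in the kernel and $|S|\le K$, (18) gives $\|g_S\|_1\le\frac14\|g\|_1$, that is, $\|g_S\|_1\le\frac13\|g_{S^c}\|_1$. This proves margin $2/3$ and, since row $0$ is observed, uniqueness. ∎

## 5 Discussion

The rate in Cor. 1 comes from errors that compound across scales. With about $\mu K$ samples per level, the gap between a dual certificate and the value $1$ must double, on average, every $O(\sqrt\mu)$ levels as one moves away from a coarse dyadic jump. This gap can grow by a factor of at most $\min(\log N,1/\gamma)^{O(1)}$ over the roughly $\log N$ levels. Balancing the two gives the lower bound. The certificate in Thm. 2, whose gap decays exponentially with the level, attains it.

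The results are asymptotic. The constants are large, and we make no claim about the comparison of the two priors at practical resolutions.

Three questions remain open. First, our lower bound does not cover arbitrary deterministic sets of rows, and we do not know whether a design correlated across levels can do better. Second, for $2\le K\le\sqrt N$ and constant margin, a factor $\log^2(K\log N)$ separates the uniform guarantee from the lower bound. Third, we have not addressed the 2-D cases of the conjecture in [1].

## References

[1] A. Moshtaghpour, J. M. Bioucas-Dias and L. Jacques, "Close encounters of the binary kind: Signal reconstruction guarantees for compressive Hadamard sampling with Haar wavelet basis," arXiv:1907.09795, 2019.

[2] F. Krahmer and R. Ward, "Stable and robust sampling strategies for compressive imaging," *IEEE Trans. Image Process.*, 2014. arXiv:1210.2380.

[3] B. Adcock, A. C. Hansen, C. Poon and B. Roman, "Breaking the coherence barrier: A new theory for compressed sensing," *Forum Math. Sigma*, 2017.

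[4] E. J. Candès, J. Romberg and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, 2006.

[5] D. Needell and R. Ward, "Stable image reconstruction using total variation minimization," *SIAM J. Imaging Sci.*, 2013.

[6] C. Poon, "On the role of total variation in compressed sensing," *SIAM J. Imaging Sci.*, 2015.

[7] B. Adcock, N. Dexter and Q. Xu, "Improved recovery guarantees and sampling strategies for TV minimization in compressive imaging," *SIAM J. Imaging Sci.*, 2021. arXiv:2009.08555.

[8] J.-F. Cai and W. Xu, "Guarantees of total variation minimization for signal recovery," *Inf. Inference*, 2015.

[9] M. Genzel, M. März and R. Seidel, "Compressed sensing with 1D total variation: Breaking sample complexity barriers via non-uniform recovery," arXiv:2001.09952.

[10] B. Adcock, V. Antun and A. C. Hansen, "Uniform recovery in infinite-dimensional compressed sensing and applications to structured binary sampling," arXiv:1905.00126.

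[11] L. Thesing and A. C. Hansen, "Non-uniform recovery guarantees for binary measurements and infinite-dimensional compressed sensing," arXiv:1909.01143.

[12] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Hadamard matrices," *Proc. FOCS*, 2019.

[13] E. J. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," *IEEE Trans. Inf. Theory*, 2011. arXiv:1011.3854.

[14] S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut, "Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs," *Appl. Comput. Harmon. Anal.*, 2021.

[15] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, 2011.

[16] N. J. Fine, "On the Walsh functions," *Trans. Amer. Math. Soc.*, 1949.

[17] P. Wojtaszczyk, "Stability and instance optimality for Gaussian measurements in compressed sensing," *Found. Comput. Math.*, 2010.
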